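\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\avg}{\frac1N\sum_{n=N}^{2N-1}}

\begin{document}
\title{Beyond the grid rate: low discrepancy sampling on a space-filling curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider points in $[0,1]^d$ obtained by sending a standard one-dimensional sequence through a space-filling curve. He and Owen bounded their star-discrepancy by $O(n^{-1/d})$, the rate of a grid. We show that this loss with dimension is not inherent in the method. For every $d\ge2$ and $\gamma<1/d$ we give an explicit measure preserving Peano curve, H\"older continuous of order $\gamma$, on which the binary van der Corput sequence has star-discrepancy $O(n^{-1+\epsilon})$ for every $\epsilon>0$. This holds at all sample sizes and for all shifts of the input. It holds in base $b$ if and only if $3\nmid b$, and it holds for the multiples of any algebraic irrational, such as the golden ratio. On Lebesgue's $Z$ curve, van der Corput points in an odd base integrate functions of smoothness $r\le d$ with error $O(n^{-r/d+\epsilon})$, which is the optimal exponent. These results use the subspace theorem and their constants are ineffective. We also show that $n$ equally spaced points on the classical curves have, for almost all $n$, discrepancy at most $n^{-c}$ with $c$ independent of $d$. One can take $c=0.1$ for Hilbert's curve, $c=0.32$ for Peano's, and $c$ arbitrarily near $1$ for Peano's curve in a large base.
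\end{abstract}

\section{Introduction}

A measure preserving space-filling curve $\Gamma:[0,1]\to[0,1]^d$ turns an integral over the cube into an integral over an interval. In an interval it is easy to place $n$ points $x_i$ with discrepancy close to $1/n$, so it is natural to use $P_i=\Gamma(x_i)$ as quadrature nodes. Related reductions to one dimension are used in sequential quasi-Monte Carlo \citep{GC} and in rendering \citep{KWB}. The basic question is how much of the one-dimensional accuracy survives the mapping.

Our starting point is the answer of \citet{HO}. For Hilbert's curve they show that equally spaced points and van der Corput points yield a star-discrepancy of $O(n^{-1/d})$. After scrambling, the mean squared error is $O(n^{-1-2/d})$ for Lipschitz integrands when $d\ge3$. These are the rates of a grid, far from the discrepancy $O(n^{-1+\epsilon})$ of quasi-Monte Carlo (QMC). They obtain the same rates for the curves of Peano and Sierpinski, and weaker bounds for Lebesgue's.

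Later work agrees with that picture. \citet{SHGCN} compare van der Corput and golden ratio inputs to Hilbert's curve. \citet{HZ} prove variance lower bounds and a central limit theorem for the scrambled rule. \citet{LWDL} show that no ordering of the cube improves on $n^{-1-2/d}$ for stratified resampling. We know of no earlier discrepancy bound for these deterministic inputs on a continuous curve whose exponent stays away from zero as $d$ grows.

The bound $O(n^{-1/d})$ rests on H\"older continuity, and no space-filling curve has a H\"older exponent above $1/d$. The bound is attained when $n$ is a power of the base in which the curve is built, because the $P_i$ then lie on a grid. We call this resonance. The subject of this paper is what happens without it. Our main result, Theorem~\ref{main}, is that one explicit continuous curve carries the usual one-dimensional sequences to sequences of discrepancy $O(n^{-1+\epsilon})$ in $[0,1]^d$. The curve is defined without reference to the sequences.

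The reason is arithmetic. For a curve built in base $q$, the preimage of a box is described by conditions on digits. Its Fourier coefficients are large only at integers $a_1q^{m_1}+\dots+a_sq^{m_s}$ with small $a_l$. The van der Corput sequence in base $b$ integrates badly only those frequencies that are divisible by a high power of $b$. When $b$ and $q$ are coprime and $s$ is bounded, the subspace theorem keeps these two kinds of integer apart. We bound $s$ in two ways: by letting the curve read digits in blocks of geometrically growing length, or by Taylor expansion of the integrand.

Several ingredients come from elsewhere. Coprime bases are the idea behind the sequence of \citet{Hal}. Lemma~\ref{dioph} is a consequence of the subspace theorem of a familiar kind; compare \citet{Ev} and \citet{AB}. The spacing argument in Lemma~\ref{block} is modeled on the classical one for Kronecker sequences \citep[Chapter 2]{KN}. \citet{CVY} count rationals near missing-digit sets by combining Fourier $\ell^1$ norms with the divisor bound, and Lemma~\ref{prog} uses that device too.

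Section~\ref{curves} defines the curves. Section~\ref{disc} proves the main result and its converse. It then shows that, for almost all $n$, equally spaced points on the unmodified curves of Hilbert and Peano have a discrepancy exponent that does not deteriorate with $d$. Section~\ref{smooth} obtains optimal exponents for smooth integrands on Lebesgue's curve. Section~\ref{rand} considers randomization. A single random shift gives a variance of $O(n^{-2+\epsilon})$, while independent stratified sampling cannot beat $n^{-1-2/d}$ on any curve. Section~\ref{discussion} describes the limits of these results.

\section{Space-Filling Curves}\label{curves}

Throughout, $d\ge2$ is fixed and implied constants may depend on it. Lebesgue measure in dimension $d$ is $\lambda_d$. We write $\{y\}$ for the fractional part of $y$ and $\langle y\rangle$ for its distance to the nearest integer. We put $e(y)=\exp(2\pi\sqrt{-1}\,y)$ and $\bar a=\max(1,|a|)$. Functions on $[0,1)$ are extended periodically, and $\hat F(k)=\int_0^1F(x)e(-kx)\mrd x$.

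A map $\Gamma$ is measure preserving if $\Gamma(x)$ is uniform on $[0,1]^d$ when $x$ is uniform on $[0,1]$. We then estimate $\mu=\int_{[0,1]^d}f(X)\mrd X$ by
\begin{equation}\label{est}
\hat\mu=\frac1n\sum_{i=1}^nf(\Gamma(x_i)).
\end{equation}
See \citet{Sag} for background on the classical curves.

\subsection{Peano Curves}

Let $q_1,q_2,\ldots\ge3$ be odd integers, and put $Q_0=1$ and $Q_l=q_1\cdots q_l$. The digits of $x\in[0,1)$ are
\begin{equation}\label{digits}
\tau_l=\lfloor Q_lx\rfloor\bmod q_l,
\end{equation}
so that $x=\sum_l\tau_l/Q_l$. For $x=1$ take $\tau_l=q_l-1$. Congruences between levels $l$ are modulo $d$. Define
\begin{equation}\label{peano}
\chi_l=\prod_{l'<l,\ l'\not\equiv l}(-1)^{\tau_{l'}},\qquad
\xi_l=\begin{cases}\tau_l,&\chi_l=1,\\ q_l-1-\tau_l,&\chi_l=-1.\end{cases}
\end{equation}
With $W_l=q_lq_{l-d}q_{l-2d}\cdots$, the product being over positive indices, the Peano curve $\Phi$ has coordinates
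$$\Phi_j(x)=\sum_{l\equiv j}\xi_l/W_l,\qquad j=1,\dots,d.$$
When all $q_l=q$ this is \emph{Peano's curve in base $q$}. The case $q=3$ is the curve of \citet{Pea}, studied in dimension $d$ by \citet{Mil}. For a real number $\theta>1$, the \emph{accelerated Peano curve} is the one with
\begin{equation}\label{accel}
q_l=3^{\lceil\theta^l\rceil}.
\end{equation}
For that curve, summing geometric series gives
\begin{equation}\label{growth}
\log_3Q_l=\frac{\theta^{l+1}}{\theta-1}+O(l),\qquad
\log_3W_l=\frac{\theta^{l+d}}{\theta^d-1}+O(l).
\end{equation}

The digits $\tau_1,\dots,\tau_L$ specify a \emph{level $L$ interval}, of length $1/Q_L$. The digits $\xi_1,\dots,\xi_L$ specify a closed box, the \emph{level $L$ cell}, which contains the image of that interval. For $L\ge d$ its sides are $1/W_l$, $L-d<l\le L$.

\begin{thm}\label{holder}
Every Peano curve is continuous, measure preserving and onto $[0,1]^d$. Peano's curve in base $q$ is H\"older continuous of order $1/d$. The accelerated curve is H\"older continuous of every order $\gamma<1/(\theta+\theta^2+\dots+\theta^d)$.
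\end{thm}
\begin{proof}
Given the earlier digits, $\tau_l\mapsto\xi_l$ is a bijection. So for uniform $x$ the $\xi_l$ are independent and uniform, and $\Phi$ preserves measure.

In passing from one level $L$ interval to the next, some $\tau_l$ increases by one, and each $\tau_{l'}$ with $l<l'\le L$ changes from $q_{l'}-1$ to $0$. Both of those values are even. If $l'\not\equiv l$, then $\chi_{l'}$ changes sign, so $\xi_{l'}$ is unchanged. If $l'\equiv l$, then $\chi_{l'}=\chi_l$ before and after the step. The cell therefore moves by one place along a single axis.

It follows that $Q_{L+1}^{-1}<|x-y|\le Q_L^{-1}$, with $L\ge d$, implies
$$\|\Phi(x)-\Phi(y)\|\le2\sqrt d\max_{L-d<l\le L}W_l^{-1}.$$
Thus $\Phi$ is continuous. Its image is closed and has full measure, so it is the whole cube. In base $q$ we have $W_l\ge q^{l/d}$, which gives the order $1/d$. For the accelerated curve the maximum is at $l=L-d+1$, and by \eqref{growth} the ratio $\log W_{L-d+1}/\log Q_{L+1}$ tends to $1/(\theta+\dots+\theta^d)$.
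\end{proof}

Taking $\theta$ near $1$ gives any prescribed H\"older order below $1/d$.

\subsection{The Curves of Hilbert and Lebesgue}

Cut the binary expansion of $x\in[0,1)$ into consecutive bytes $\bs\rho^m=(\rho^m_1,\dots,\rho^m_d)$, $m\ge1$, using the terminating expansion when there are two. The $Z$ curve is the measure preserving map
$$Z(x)=\sum_{m\ge1}2^{-m}\bs\rho^m.$$
It has jumps. Lebesgue's continuous curve reads the same bits from a point of the Cantor set and is linear across the gaps, so $Z$ is that curve parametrized by Cantor measure.

Hilbert's curve has many versions for $d\ge3$. We take $H$ to be the one of \citet{Butz}, which is the one that \citet{HO} use in their computations. Let $J_m$ be the largest $j$ with $\rho^m_j\ne\rho^m_d$, and let $J_m=d$ if there is none. Let $\bs g^m$ be the Gray code of $\bs\rho^m$, so $g^m_1=\rho^m_1$ and $g^m_j=\rho^m_j\oplus\rho^m_{j-1}$, where $\oplus$ is addition modulo $2$. With $\bs e_j$ the unit vectors, put
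$$\bs t^m=\bs g^m\oplus\bs e_d\oplus(1-\rho^m_d)\bs e_{J_m}.$$
Let $R_m$ be the cyclic right shift by $\sum_{m'<m}(J_{m'}-1)$ places. Then
\begin{equation}\label{butz}
H(x)=\sum_{m\ge1}2^{-m}\bs y^m,\qquad
\bs y^m=R_m\bs g^m\oplus\bigoplus_{m'<m}R_{m'}\bs t^{m'}.
\end{equation}
This curve preserves measure and is H\"older continuous of order $1/d$ \citep[Section 2]{HO}.

\section{Star-discrepancy}\label{disc}

The star-discrepancy of $\cp=(P_1,\dots,P_n)$ is
$$D_n^*(\cp)=\sup_{\bs a\in[0,1]^d}\Bigl|\frac1n\#\{i:P_i\in[0,\bs a)\}-\lambda_d([0,\bs a))\Bigr|.$$
It is never below $1/(2n)$. By the Koksma-Hlawka inequality, $|\hat\mu-\mu|=O(D_n^*(\cp))$ when $f$ has bounded variation in the sense of Hardy and Krause \citep{Nie}.

Our inputs have the form
\begin{equation}\label{input}
x_i=\{\Delta+u_i\},\qquad i=1,\dots,n,
\end{equation}
for a shift $\Delta\in[0,1)$, which may be zero. The van der Corput sequence in base $b$ has $u_i=\sum_{l\ge0}c_lb^{-l-1}$, where $i-1=\sum_{l\ge0}c_lb^l$ in base $b$. The Kronecker sequence has $u_i=(i-1)\alpha$. Both can be extended one point at a time. The lattice has $u_i=(i-1)/n$.

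\subsection{Nonresonant Sequences}

\begin{defn}
Let $q$ be a prime. A sequence $(u_i)$ is \emph{$q$-nonresonant} if it is the van der Corput sequence in a base $b$ not divisible by $q$, or the Kronecker sequence of a real algebraic irrational $\alpha$.
\end{defn}

In this subsection we fix $q$ and such a sequence, and constants may depend on both. For an integer $k\ne0$, define $\psi(k)=\langle k\alpha\rangle$ in the Kronecker case. In the van der Corput case define $\psi(k)=b^{-v}$, where $b^v$ is the largest power of $b$ dividing $k$. The following properties hold for nonzero integers $h$ and $k$.
\begin{itemize}
\item S(1): $\psi(k)>0$ and $\psi(hk)\le|h|\psi(k)$.
\item S(2): $|\sum_{i=1}^ne(kx_i)|=O(1/\psi(k))$, uniformly in $n$ and $\Delta$.
\item S(3): Let $\mathcal K$ be a finite set of nonzero integers and $0<\eta\le1$. If $\psi(k-k')\ge\eta$ for all distinct $k,k'\in\mathcal K\cup\{0\}$, then $\sum_{k\in\mathcal K}1/\psi(k)=O(\eta^{-1}\log(2/\eta))$.
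\end{itemize}

Property S(1) is immediate. For Kronecker points S(2) is the bound for a geometric series. The first $n$ van der Corput points split into translated lattices, fewer than $b$ of each size $b^l$. A lattice of size $b^l$ contributes zero to the sum unless $b^l\mid k$, so the sum has modulus at most $b^{v+1}$.

For S(3), it is enough to show that $O(\rho/\eta)$ members of $\mathcal K$ have $\psi(k)\le\rho$, for $\rho\ge\eta$, and then to sum over dyadic ranges of $\rho$. In the Kronecker case the points $k\alpha$ are $\eta$-separated in an arc of length $2\rho$. In the van der Corput case those $k$ are multiples of the least power of $b$ that is at least $1/\rho$. They are also distinct modulo the least power of $b$ that exceeds $1/\eta$. This gives the count in both cases.

We need the subspace theorem of Schmidt and Schlickewei \citep[Theorem 2.3]{Bilu}. Write $|\cdot|_p$ for the $p$-adic absolute value, with $|p|_p=1/p$, and $|\cdot|_\infty$ for the ordinary one. For $\bs y\in\Z^s$ let $|\bs y|=\max_l|y_l|$. Call a subset of $\Z^s$ \emph{thin} if, apart from finitely many points, it lies in finitely many proper subspaces of $\mathbb Q^s$.

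\begin{thm}[Subspace theorem]\label{subspace}
Let $S$ consist of $\infty$ and finitely many primes. For each $p\in S$ let $L_{1,p},\dots,L_{s,p}$ be linearly independent linear forms in $s$ variables, with real algebraic coefficients if $p=\infty$ and rational coefficients otherwise. For every $\epsilon>0$, the nonzero $\bs y\in\Z^s$ with
\begin{equation}\label{subineq}
\prod_{p\in S}\prod_{l=1}^s|L_{l,p}(\bs y)|_p\le|\bs y|^{-\epsilon}
\end{equation}
form a thin set.
\end{thm}

The case $s=1$ is trivial, because $\prod_{p\in S}|y|_p\ge1$ for a nonzero integer $y$.

\begin{lem}\label{dioph}
For each $s\ge1$ and $\epsilon>0$ there is a $c>0$ with the following property. If $k=\sum_{l=1}^sa_lq^{m_l}\ne0$, for integers $a_l$ and $m_l\ge0$ with $|a_l|q^{m_l}\le Y$, then
$$\psi(k)\ge\frac{cY^{-\epsilon}}{\bar a_1\cdots\bar a_s}.$$
\end{lem}
\begin{proof}
Put $[y]=|y|\,|y|_q$ for an integer $y\ne0$, and $[0]=1$. Then $1\le[aq^m]\le\bar a$. It suffices to show that for every linear form $L$ in $s$ variables with integer coefficients there is a $c>0$ such that
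\begin{equation}\label{claim}
\Psi(\bs y):=\psi(L(\bs y))\prod_{l=1}^s[y_l]\ge c|\bs y|^{-\epsilon}
\quad\text{whenever }L(\bs y)\ne0.
\end{equation}
We use induction on $s$, the case $s=0$ being vacuous.

On a proper rational subspace there is an integer relation $hy_j=\sum_{l\ne j}h_ly_l$ with $h\ne0$. There $hL$ agrees with an integer form in the other $s-1$ variables. By S(1) and the induction hypothesis, \eqref{claim} holds on that subspace for some $c>0$. Hence it holds on any thin set. It remains to find $c_0>0$ for which
$$V=\{\bs y:\ L(\bs y)y_1\cdots y_s\ne0,\ \ \Psi(\bs y)\le c_0|\bs y|^{-\epsilon}\}$$
is thin. We may assume that the coefficient of $y_1$ in $L$ is nonzero.

In the van der Corput case, let $S$ consist of $\infty$, $q$ and the primes dividing $b$. Use the forms $y_1,\dots,y_s$ at $\infty$ and $q$, and the forms $L,y_2,\dots,y_s$ at each $p\mid b$. Since $\prod_{p\mid b}|k|_p\le\psi(k)$, the left side of \eqref{subineq} is at most $\Psi(\bs y)$. So $V$ is thin for $c_0=1$.

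In the Kronecker case, let $y_0$ be the integer nearest to $\alpha L(\bs y)$. Then $|(y_0,\bs y)|\le C|\bs y|$ for a constant $C\ge1$. Take $c_0=C^{-\epsilon}$ and $S=\{\infty,q\}$. In $s+1$ variables, use the forms $\alpha L(\bs y)-y_0,y_1,\dots,y_s$ at $\infty$ and $y_0,\dots,y_s$ at $q$. The product is again at most $\Psi(\bs y)$. So for all but finitely many $\bs y\in V$, the vector $(y_0,\bs y)$ lies on one of finitely many rational hyperplanes.

A hyperplane whose equation does not involve $y_0$ confines $\bs y$ to a proper subspace. On any other one, $y_0=M(\bs y)$ for a rational form $M$. The coefficient of $y_1$ in $\alpha L-M$ is nonzero because $\alpha$ is irrational. Apply Theorem~\ref{subspace} in $s$ variables, with the forms $\alpha L-M,y_2,\dots,y_s$ at $\infty$ and $y_1,\dots,y_s$ at $q$. The product is now $\Psi(\bs y)/|y_1|$, so these $\bs y$ also form a thin set.
\end{proof}

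Next we apply this to functions of a bounded number of blocks of digits.

\begin{defn}
Let $1=Q_0<Q_1<\dots<Q_s$ be any powers of $q$. Put $q_l=Q_l/Q_{l-1}$ and define $\tau_l$ by \eqref{digits}. A \emph{block function} of order $s$ and resolution $Q_s$ is a function
$$F(x)=\prod_{l=1}^s(-1)^{\omega_l\tau_l}\,1\{\tau_l\in B_l\},$$
where $\omega_l\in\{0,1\}$ and $B_l$ is a set of consecutive integers in $[0,q_l)$.
\end{defn}

\begin{lem}\label{block}
For all integers $s,A\ge1$ and every $\epsilon>0$ there is a constant $C$ such that
$$\Bigl|\sum_{i=1}^nF(x_i)-n\int_0^1F(x)\mrd x\Bigr|\le Cn^\epsilon$$
for all $n$, all $\Delta$, and all block functions $F$ of order $s$ and resolution at most $n^A$.
\end{lem}
\begin{proof}
We may assume that $n$ is large. Writing $x=\sum_{l\le s}\tau_l/Q_l+u/Q_s$ with $0\le u<1$ gives
\begin{equation}\label{fourier}
\hat F(k)=\prod_{l=1}^s\biggl(\frac1{q_l}\sum_{\tau\in B_l}e\Bigl(-\tau\,\frac{2k-\omega_lQ_l}{2Q_l}\Bigr)\biggr)\int_0^1e\Bigl(-\frac{ku}{Q_s}\Bigr)\mrd u.
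\end{equation}
For $1\le l\le s$ let $K_l\in(-Q_l,Q_l]$ be congruent to $2k-\omega_lQ_l$ modulo $2Q_l$. Put $K_0=0$ and $K_{s+1}=2k$. Both $K_l$ and $K_{l-1}$ are congruent to $2k$ modulo $Q_{l-1}$. So $a_l=(K_l-K_{l-1})/Q_{l-1}$ is an integer, and
\begin{equation}\label{rep}
2k=\sum_{l=1}^{s+1}a_lQ_{l-1}.
\end{equation}
The $l$th of the $s+1$ factors in \eqref{fourier} has modulus at most $\min(1,Q_{l-1}/|K_l|)$. Also $|K_l|/Q_{l-1}\ge|a_l|-1$. Therefore
\begin{equation}\label{coef}
|\hat F(k)|\le\frac{2^{s+1}}{\bar a_1\cdots\bar a_{s+1}}.
\end{equation}

Let $Y=n^{3A+4}$ and $\epsilon'=\epsilon/(6A+8)$. For $0<|k|\le Y$ we have $|a_l|Q_{l-1}\le3Y$. Sort these $k$ into $O((\log Y)^{s+1})$ classes according to the values $\nu_l=\lfloor\log_2\bar a_l\rfloor$. Fix a class $\mathcal K$ and put $R=2^{\nu_1+\dots+\nu_{s+1}}\le(3Y)^{s+1}$. For distinct $k,k'\in\mathcal K\cup\{0\}$, equation \eqref{rep} writes $2(k-k')$ as a combination of the $Q_{l-1}$ with integer coefficients of modulus at most $4\cdot2^{\nu_l}$. Lemma~\ref{dioph} and S(1) give $\psi(k-k')\ge c'Y^{-\epsilon'}/R$. By S(3) and \eqref{coef}, the class contributes $O(Y^{\epsilon'}\log Y)$ to the following sum, and so
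\begin{equation}\label{lowfreq}
\sum_{0<|k|\le Y}\frac{|\hat F(k)|}{\psi(k)}=O\bigl(Y^{\epsilon'}(\log Y)^{s+2}\bigr)=O(n^\epsilon).
\end{equation}

To deal with larger $k$, let $F_h(x)$ be the mean of $F$ over $[x-h,x+h]$, where $h=n^{-2A-3}$. This function is continuous and has the same integral as $F$. Its coefficients satisfy $|\hat F_h(k)|\le|\hat F(k)|$ and $|\hat F_h(k)|\le Q_s/(hk^2)$. By S(2) and \eqref{lowfreq},
$$\Bigl|\sum_{i=1}^nF_h(x_i)-n\int_0^1F(x)\mrd x\Bigr|\le O(n^\epsilon)+\frac{2nQ_s}{hY}=O(n^\epsilon).$$

Finally, $F_h(x)=F(x)$ unless $\langle Q_sx\rangle\le Q_sh\le n^{-A-3}$. At most one $x_i$ satisfies this, because $\langle Q_s(x_i-x_{i'})\rangle\ge cn^{-A-2}$ for $i\ne i'$. For Kronecker points the last inequality is Lemma~\ref{dioph} with one term and exponent $1$. For van der Corput points, $x_i-x_{i'}$ is a nonintegral fraction whose denominator is less than $bn$ and prime to $Q_s$. Replacing $F_h$ by $F$ thus changes the sum by at most $2$.
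\end{proof}

\subsection{The Accelerated Peano Curve}

We can now prove the main result. It covers the binary van der Corput sequence and the golden ratio sequence.

\begin{thm}\label{main}
Let $\Phi$ be the accelerated Peano curve \eqref{accel}, for any $d\ge2$ and $\theta>1$. Let $(u_i)$ be $3$-nonresonant and let $P_i=\Phi(\{\Delta+u_i\})$. For every $\epsilon>0$ there is a constant $C$ such that
$$D_n^*(\cp)\le Cn^{-1+\epsilon}\qquad\text{for all }n\ge1\text{ and all }\Delta.$$
\end{thm}
\begin{proof}
We may take $\epsilon<1$ and $n$ large. Let $\ell$ be the last level with $Q_\ell\le n^\epsilon$. Let $L$ be the first level at which all sides of the cells are at most $1/n$. Then $\ell<L$, and by \eqref{growth} both $\theta^\ell$ and $\theta^L$ lie between positive multiples of $\log n$. Hence
$$L-\ell\le s\quad\text{and}\quad Q_L\le n^A,$$
for integers $s$ and $A$ that do not depend on $n$.

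Suppose that there are $w_j\ge n$ level $L$ cells along axis $j$. Let $k_j(x)\in\{0,\dots,w_j-1\}$ be the position along that axis of the cell assigned to $x$. The digits of $k_j(x)$ are the $\xi_l$ with $l\equiv j$ and $l\le L$. For $\bs c\in\Z^d$ put
$$U(\bs c)=\{x\in[0,1):k_j(x)<c_j\text{ for all }j\}.$$
Given $\bs a\in[0,1]^d$, take $c_j=\lceil a_jw_j\rceil$. The set of $x\in[0,1)$ with $\Phi(x)\in[0,\bs a)$ contains $U(\bs c-\bs 1)$ and is contained in $U(\bs c)$. The measures of these two sets differ by at most $d/n$. It therefore suffices to show, uniformly in $\bs c$ and $\Delta$, that
\begin{equation}\label{goal}
\#\{i:x_i\in U(\bs c)\}-n\lambda_1(U(\bs c))=O(n^{2\epsilon}).
\end{equation}

Fix a level $\ell$ interval $I$. On it $\xi_1,\dots,\xi_\ell$ are constant. The condition $k_j<c_j$ may hold everywhere on $I$, or nowhere. Otherwise it splits into at most $s$ cases, according to the first digit at which $k_j$ and $c_j$ differ. So $U(\bs c)\cap I$ is a disjoint union of at most $s^d$ sets
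$$\{x\in I:\xi_l\in B_l\text{ for }\ell<l\le L\},$$
where each $B_l$ is a set of consecutive integers. By \eqref{peano},
$$1\{\xi_l\in B_l\}=\frac{1+\chi_l}2\,1\{\tau_l\in B_l\}+\frac{1-\chi_l}2\,1\{q_l-1-\tau_l\in B_l\}.$$
On $I$, the sign $\chi_l$ is a constant times a product of factors $(-1)^{\tau_{l'}}$ with $\ell<l'<l$. We treat the first $\ell$ levels as a single block, whose value specifies $I$. Multiplying out, the indicator of each set above is a combination of at most $4^s$ block functions, with coefficients of modulus at most $1$. They have order at most $s+1$ and resolution $Q_L\le n^A$.

Lemma~\ref{block} with $q=3$ shows that $I$ contributes $O(n^\epsilon)$ to \eqref{goal}. There are $Q_\ell\le n^\epsilon$ intervals $I$, so \eqref{goal} holds. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{rem}
The proof uses only the level $L$ cell of each point. So the bound still holds when $P_i$ is computed from the first $O(\log n)$ ternary digits of $x_i$.
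\end{rem}

The next theorem shows that the condition on the base is necessary.

\begin{thm}\label{converse}
Let $\Phi$ be an accelerated Peano curve and let $P_i=\Phi(u_i)$, where $(u_i)$ is the van der Corput sequence in a base $b$ divisible by $3$. Then for infinitely many $n$,
$$D_n^*(\cp)\ge\tfrac16\,n^{-1+(1-1/d)\log3/\log b}.$$
\end{thm}
\begin{proof}
Take $n=b^m$ with $m=\log_3Q_L$. The inputs are the multiples of $1/n$ in $[0,1)$, and they include the $Q_L$ multiples of $1/Q_L$. For the latter, $\tau_l=0$ for $l>L$. In each coordinate the digits $\xi_l$ with $l>L$ are then all zero or all maximal, so the image is a corner of a level $L$ cell. Along some axis there are at most $Q_L^{1/d}$ cells. Hence a hyperplane orthogonal to that axis contains $M\ge Q_L^{1-1/d}/2$ of the $P_i$.

Let $M_1$ be the number of $P_i$ outside $[0,1)^d$, so that $nD_n^*\ge M_1$. If $M>M_1$, the count in an anchored box jumps by at least $M-M_1$ as a face crosses the hyperplane, so $2nD_n^*\ge M-M_1$. In either case $nD_n^*\ge M/3$.
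\end{proof}

\subsection{Lattices on the Classical Curves}

For the unmodified curves, the preimage of a box involves an unbounded number of blocks, and Lemma~\ref{block} does not apply. We can still treat the lattice $x_i=\{\Delta+(i-1)/n\}$ by averaging over $n$. Define the \emph{deficit} of a set $E\subseteq[0,1)$ by
$$\delta_n(E)=\sup_\Delta\Bigl(\lambda_1(E)-\frac1n\#\{i:x_i\in E\}\Bigr).$$
It lies between $0$ and $\lambda_1(E)$, is unchanged by translation modulo $1$, and is subadditive over disjoint unions.

\begin{defn}
A \emph{progression} of rank $s$ and width $h_0$ is a set of points
$$x_0+v_1h_1+\dots+v_sh_s+z\pmod1,$$
where $v_l\in\{0,\dots,M_l-1\}$ and $0\le z<h_0$, such that distinct pairs $(\bs v,z)$ give distinct points.
\end{defn}

The point of the next lemma is that each unit of rank costs only a constant factor, however large the $M_l$ are.

\begin{lem}\label{prog}
Let $0<\epsilon<\sigma<1$ and $\kappa=1/(2^\sigma-1)$. There is a constant $C=C(\sigma,\epsilon)$ such that every progression $E$ of rank $s$ and width $h_0$ satisfies
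$$\avg\delta_n(E)\le Ch_0^{-\epsilon}N^{\sigma-1}\lambda_1(E)^\sigma\kappa^s\qquad\text{for all }N\ge1.$$
\end{lem}
\begin{proof}
Let $T(u)=\max(0,1-|u|)$, and for $\nu\ge1$ put
$$\phi_\nu(u)=\tfrac12T(2^\nu u-1)+\tfrac12T(2^\nu(1-u)-1).$$
This function vanishes outside $(0,1)$ and has integral $2^{-\nu}$. On $[0,1]$ we have $\phi_1+\dots+\phi_\nu=\min(1,2^\nu u,2^\nu(1-u))$. For a vector $\bs\nu=(\nu_0,\dots,\nu_s)$ of positive integers, define
$$G_{\bs\nu}(x)=\phi_{\nu_0}(z/h_0)\prod_{l=1}^s\int_0^1\phi_{\nu_l}\Bigl(\frac{v_l+u}{M_l}\Bigr)\mrd u$$
on $E$, and $G_{\bs\nu}=0$ elsewhere. These functions are continuous and nonnegative, and their sum is at most $1_E$. Their integrals $m_{\bs\nu}=\lambda_1(E)2^{-\nu_0-\dots-\nu_s}$ add up to $\lambda_1(E)$.

Fix $\bs\nu$, and put $w_0=2^{-\nu_0}h_0$ and $w_l=2^{-\nu_l}M_l$. We compare $G_{\bs\nu}$ with the centered function
$$G^*(x)=\sum_{\bs v\in\Z^s}\sum_{j\in\Z}T\Bigl(\frac{x+j-\sum_{l=1}^sv_lh_l}{w_0}\Bigr)\prod_{l=1}^sT(v_l/w_l).$$
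The Fourier transform of $T$ on the line is $\tilde T(t)=(\sin(\pi t)/\pi t)^2\ge0$. By Poisson summation,
$$\sum_{v\in\Z}T\Bigl(\frac{v+u}w\Bigr)e(-vt)=\sum_{j\in\Z}w\tilde T(w(t+j))\,e(u(t+j)).$$
The modulus of this sum is therefore at most its value at $u=0$. Each $\phi_\nu$ is an average of translates of $T(2^\nu u)$, and the Fourier coefficients of $G_{\bs\nu}$ and $G^*$ factor over $l=0,\dots,s$. Hence $|\hat G_{\bs\nu}(k)|\le\hat G^*(k)$ for all $k$. Moreover $\sum_vT(v/w_l)\le M_l$ and $\prod_lM_l\le1/h_0$, so $\hat G^*(k)\le(w_0k)^{-2}$.

A nonzero term of $G^*(0)$ gives a relation $\sum_lv_lh_l+z\in\Z$ with $|v_l|<M_l$ and $|z|<h_0$. The positive and negative parts of $(\bs v,z)$ then represent the same point of $E$, which forces $(\bs v,z)=0$. Thus
$$\sum_{k\in\Z}\hat G^*(k)=G^*(0)=1.$$

The lattice mean of $G_{\bs\nu}$ differs from $m_{\bs\nu}$ by at most $\beta_{n,\bs\nu}=\sum_{j\ne0}\hat G^*(jn)$. A nonzero integer $k$ has $O(|k|^{\epsilon/2})$ divisors. Splitting the sum over $k$ at $|k|=w_0^{-2}$, we get
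$$\sum_{n\ge1}\beta_{n,\bs\nu}=O\Bigl(\sum_{k\ne0}|k|^{\epsilon/2}\hat G^*(k)\Bigr)=O(w_0^{-\epsilon}).$$
The lattice mean is also nonnegative, so
$$\delta_n(E)\le\sum_{\bs\nu}\min(m_{\bs\nu},\beta_{n,\bs\nu})\le\sum_{\bs\nu}m_{\bs\nu}^\sigma\beta_{n,\bs\nu}^{1-\sigma}.$$
By Jensen's inequality, the average of $\beta_{n,\bs\nu}^{1-\sigma}$ over $N\le n<2N$ is $O(N^{\sigma-1}h_0^{-\epsilon}2^{\epsilon\nu_0})$. The sum over $\nu_0$ converges because $\epsilon<\sigma$. The sum over each other $\nu_l$ equals $\kappa$.
\end{proof}

Let $D_n(\Gamma)$ be the supremum over $\Delta$ of the star-discrepancy of the points $\Gamma(\{\Delta+(i-1)/n\})$, $i=1,\dots,n$.

\begin{thm}\label{classical}
Let $\Phi$ be Peano's curve in an odd base $q$, and let $\sigma_q\in(0,1)$ solve $(2q)^\sigma(2^\sigma-1)=2$. In every dimension $d$ and for every $\epsilon>0$,
$$\avg D_n(\Phi)=O(N^{-1+\sigma_q+\epsilon}).$$
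For the Hilbert curve \eqref{butz}, in every dimension $d$,
$$\avg D_n(H)=O(N^{-0.102}).$$
\end{thm}
\begin{proof}
Put $q=2$ for Hilbert's curve, and let $m_0=\lceil\log_qN\rceil$. For $\bs r\in\{0,\dots,m_0\}^d$, a \emph{cylinder} of shape $\bs r$ is the set of $x$ for which the first $r_j$ digits assigned to coordinate $j$ by \eqref{peano} or \eqref{butz} take prescribed values, for each $j$. It has measure $q^{-r}$, where $r=\sum_jr_j$, and it is mapped into a closed box of that volume. Let $\delta_n(\bs r)$ be the largest deficit of a cylinder of shape $\bs r$.

A half-open box contains, up to a loss in volume of $2d/N$, a closed box with corners in $q^{-m_0}\Z^d$. That closed box is the union of the boxes of disjoint cylinders, at most $(2q)^d$ of each shape. So the fraction of points in any half-open box falls short of its volume by at most
$$\eta=2d/N+(2q)^d\sum_{\bs r}\delta_n(\bs r).$$
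The set $[0,1)^d\setminus[0,\bs a)$ is a disjoint union of $d$ half-open boxes. So the fraction in $[0,\bs a)$ exceeds its volume by at most $d\eta$, and $D_n\le d\eta$. There are $O((\log N)^d)$ shapes, and it remains to bound the average of $\delta_n(\bs r)$ for one shape with $r\ge1$. All progressions below have width at least $(qN)^{-d}$. The factor $h_0^{-\epsilon}$ in Lemma~\ref{prog} is therefore an arbitrarily small power of $N$.

\emph{Peano's curve.} Let $l_1<\dots<l_r$ be the levels at which $\xi_l$ is prescribed, and let $l_0=0$. Let $z_k$ be the integer written in base $q$ by the digits $\tau_l$ with $l_{k-1}<l<l_k$. Because $q$ is odd, $z_k$ has the parity of its digit sum, and $\tau_l$ has the parity of $\xi_l$. Every earlier level congruent to $l_k$ is a prescribed one. So on the cylinder, $\chi_{l_k}$ equals $(-1)^{z_1+\dots+z_k}$ times a constant sign.

Once the parities of $z_1,\dots,z_r$ are chosen, the digits $\tau_{l_k}$ are thus determined and there is no other constraint. This splits the cylinder into at most $2^r$ progressions of rank $r$. Up to translation they are the same for all cylinders of shape $\bs r$. Their measures add up to $q^{-r}$, so by concavity the $\sigma$th powers of the measures add up to at most $(2^{1-\sigma}q^{-\sigma})^r$. Lemma~\ref{prog} gives
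$$\avg\delta_n(\bs r)=O\bigl(N^{\sigma-1+\epsilon}(2^{1-\sigma}q^{-\sigma}\kappa)^r\bigr).$$
For $\sigma=\sigma_q$ we have $2^{1-\sigma}q^{-\sigma}\kappa=1$, and the first claim follows.

\emph{Hilbert's curve.} A set defined by fixing $k$ bits of $x$, whose positions form $s$ runs of consecutive places, is a progression of rank $s$ and measure $2^{-k}$. Its \emph{weight} in Lemma~\ref{prog} is $2^{-k\sigma}\kappa^s$. We split a cylinder into such sets and bound the total weight, with $\sigma=3/4$ and hence $1<\kappa<1.467$.

First choose $J_m$ and $\rho^m_d$ for each $m\le\max_jr_j$. This fixes the last $d-J_m+1$ bits of byte $m$ if $J_m<d$, and the whole byte if $J_m=d$. Summed over these choices, each byte contributes to the weight a factor of at most
$$2\kappa\Bigl(\sum_{k=2}^d2^{-k\sigma}+2^{-d\sigma}\Bigr)\le2\kappa\sum_{k\ge2}2^{-k\sigma}=2^{1/4}\kappa^2.$$

These choices determine every $R_m$ and every $\bs t^m\oplus\bs g^m$ with $m\le\max_jr_j$. By \eqref{butz} and induction on $m$, prescribing the first $r_j$ digits of coordinate $j$ is then equivalent to prescribing entry $j$ of $R_m\bs g^m$ for $m\le r_j$. This gives $r$ conditions. Each concerns one bit of $x$ or the sum of two neighboring bits, at positions that depend only on $\bs r$ and the $J_m$.

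Impose these conditions in turn, fixing the bits involved. Each adds at most one run. A condition with two new bits can be met in two ways, and any other condition in at most one way. So each multiplies the weight by at most
$$\max(2\kappa4^{-\sigma},\ \kappa2^{-\sigma},\ 1)=2^{-1/2}\kappa.$$
The resulting progressions, up to translation, and these bounds on their multiplicities are the same for all cylinders of shape $\bs r$. At most $r$ bytes are involved, and $2^{-1/4}\kappa^3<2.66$. Lemma~\ref{prog} and the trivial bound now give
$$\avg\delta_n(\bs r)\le\min\bigl(2^{-r},\ CN^{-1/4+\epsilon}\,2.66^r\bigr).$$
Bound the minimum by the geometric mean with exponents $0.59$ and $0.41$. Since $2.66^{0.41}<2^{0.59}$, the result is $O(N^{-0.1025+\epsilon})$, and the second claim follows.
\end{proof}

\begin{rem}
We have $\sigma_3<0.68$, $\sigma_{13}<1/2$, and $\sigma_q\to0$ as $q\to\infty$. By Markov's inequality, all $n$ outside a set of density zero satisfy $D_n(H)\le n^{-0.1}$, and $D_n(\Phi)\le n^{-0.32}$ in base $3$. These improve on $n^{-1/d}$ for $d\ge11$ and $d\ge4$, respectively. In a large base the exponent is as near to $1$ as we wish, although the curve has H\"older order exactly $1/d$.
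\end{rem}

\section{Smooth Integrands}\label{smooth}

For smooth integrands, explicit sequences reach the QMC rate on the $Z$ curve with no change to that curve. Let $r>0$ and $t=\lceil r\rceil-1$. We say that $f$ has \emph{smoothness $r$} if its partial derivatives of order at most $t$ are continuous and bounded by $1$, and those of order $t$ are H\"older continuous of order $r-t$ with constant $1$. The case $r=1$ is that of Lipschitz functions. Every deterministic rule with $n$ nodes has a worst case error of at least $cn^{-r/d}$ on this class \citep{Bak}.

\begin{thm}\label{zcurve}
Let $(u_i)$ be $2$-nonresonant, and let $\hat\mu$ be given by \eqref{est} and \eqref{input} with $\Gamma=Z$. For $0<r\le d$ and $\epsilon>0$ there is a constant $C$ such that
$$|\hat\mu-\mu|\le Cn^{-r/d+\epsilon}$$
for all $n\ge1$, all $\Delta$ and all $f$ of smoothness $r$.
\end{thm}
\begin{proof}
Assume that $n\ge2$. For $m\ge0$ write $Z(x)=\bs c_m(x)+2^{-m}\bs y$, where $\bs c_m(x)$ is the contribution of the first $m$ bytes and $\bs y=Z(\{2^{dm}x\})$. Let $g_m(x)$ be the Taylor polynomial of degree $t$ of $f$ about $\bs c_m(x)$, evaluated at $Z(x)$. Put $g_{-1}=0$. By Taylor's theorem, $|f\circ Z-g_m|=O(2^{-mr})$.

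Suppose that $2^{dm}\le n$, and let $I$ be one of the $2^{dm}$ intervals on which $\bs c_m$ is constant. On $I$, the difference $g_m-g_{m-1}$ is a polynomial in $\bs y$ of degree at most $t$. That polynomial is $O(2^{-mr})$ on $[0,1]^d$, and hence so are its coefficients.

Consider one monomial. Truncating every $y_j$ to $\lceil\log_2n\rceil$ bits changes it by at most $t/n$. The truncated monomial is a combination of products of at most $t$ bits of $x$, with nonnegative coefficients that sum to at most $1$. Such a product times $1_I$ is either constant or a block function with $q=2$. Its order is at most $2t+1$ and its resolution is at most $2^{dm}(2n)^d\le n^{2d+1}$. By Lemma~\ref{block}, the monomial times $1_I$ is integrated with error $O(n^{-1+\epsilon})$.

Summing over monomials and intervals, $g_m-g_{m-1}$ is integrated with error $O(2^{m(d-r)}n^{-1+\epsilon})$. With $M=\lfloor d^{-1}\log_2n\rfloor$ we obtain
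$$|\hat\mu-\mu|=O\Bigl(2^{-Mr}+n^{-1+\epsilon}\sum_{m=0}^M2^{m(d-r)}\Bigr)=O(n^{-r/d+\epsilon}\log n).$$
Since $\epsilon$ is arbitrary, this proves the theorem.
\end{proof}

Thus one equally weighted extensible sequence has the optimal exponent for all $r\le d$ at once. Its error is $O(n^{-1+\epsilon})$ for every $f\in C^d([0,1]^d)$.

\begin{rem}
An even base $b$ fails already for $f(X)=\sum_jX_j$. Take $\Delta=0$ and $n=b^m=2^vn'$ with $n'$ odd, so that $v\ge m$. Bit $l$ of the points $i/n$ has mean $1/2$ for $l\le v$, and mean $1/2-1/(2n')$ for $l>v$. Hence
$$\mu-\hat\mu=\frac1{2n'}\sum_{l>v}2^{-\lceil l/d\rceil}\ge\frac{2^{v(1-1/d)}}{4n}.$$
In base $2$ this error is at least $n^{-1/d}/4$, while in base $3$ the error is $O(n^{-1+\epsilon})$.
\end{rem}

\section{Randomization}\label{rand}

In this section we compare two randomizations. The first takes a single uniform shift $\Delta$ in \eqref{input}, as in \citet{CP}. The second is the stratified sample
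\begin{equation}\label{strat}
x_i=\frac{i-1+\Delta_i}n,\qquad i=1,\dots,n,
\end{equation}
with independent uniform $\Delta_i$. \citet{HO} study \eqref{strat} and observe that nested scrambling of the van der Corput sequence produces it when $n=b^m$. Both estimates are unbiased for integrable $f$. The lower bound below is an elementary version, valid for all curves, of those in \citet{HZ} and \citet{LWDL}.

\begin{thm}\label{variance}
With a single uniform shift, $\var(\hat\mu)=O(n^{-2+\epsilon})$ for every $\epsilon>0$ in each of these cases:
\begin{itemize}
\item the setting of Theorem~\ref{main}, with $f$ of bounded variation in the sense of Hardy and Krause;
\item the setting of Theorem~\ref{zcurve}, with $f$ of smoothness $d$.
\end{itemize}
With the sample \eqref{strat}, for every measure preserving $\Gamma$ and every $n$, at least one of the functions $f(X)=X_j$ has $\var(\hat\mu)\ge n^{-1-2/d}/(16d)$.
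\end{thm}
\begin{proof}
The upper bounds hold because Theorems~\ref{main} and~\ref{zcurve} are uniform in $\Delta$. Under \eqref{strat}, each $\Gamma(x_i)$ has a density bounded by $n$. With probability at least $1/2$ it falls outside the cube of volume $1/(2n)$ centered at its mean. The variances of its coordinates therefore sum to at least $(2n)^{-2/d}/8\ge n^{-2/d}/16$. By independence, the variances of the $d$ estimates sum to at least $n^{-1-2/d}/16$.
\end{proof}

One might expect independent shifts to be needed for rough integrands. The next theorem shows that, on average over $n$, a lattice with one shift does as well up to a factor $N^\epsilon$. Averaging over $n$ is a known device for lattice rules \citep{KKNU}.

\begin{thm}\label{rough}
Let $\Gamma$ be measure preserving and H\"older continuous of order $\gamma\le1/d$. Let $\hat\mu_n$ be the estimate from the lattice of size $n$ with a single uniform shift. Then for every $\epsilon>0$,
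$$\avg\var(\hat\mu_n)=O(N^{-1-\beta+\epsilon}).$$
Here $\beta=2\gamma$ if $f$ is Lipschitz. If $f=g1_\Omega$, where $g$ is Lipschitz and the $h$-neighborhood of $\partial\Omega$ has volume $O(h)$ as $h\to0$, then $\beta=\gamma$.
\end{thm}
\begin{proof}
Let $F=f\circ\Gamma$. In both cases $\int_0^1(F(x+h)-F(x))^2\mrd x=O(h^\beta)$. Indeed the integrand is bounded, and it is $O(h^{2\gamma})$ unless $x\ge1-h$ or, in the second case, $\Gamma(x)$ is within $O(h^\gamma)$ of $\partial\Omega$. Parseval's identity with $h=1/(4K)$ gives $\sum_{K\le|k|<2K}|\hat F(k)|^2=O(K^{-\beta})$. Now $\var(\hat\mu_n)=\sum_{j\ne0}|\hat F(jn)|^2$. For $\epsilon<\beta$, the divisor bound yields
$$\sum_{n\ge N}\var(\hat\mu_n)=O\Bigl(\sum_{|k|\ge N}|k|^\epsilon|\hat F(k)|^2\Bigr)=O(N^{-\beta+\epsilon}),$$
and we divide by $N$.
\end{proof}

For $\gamma=1/d$ these are the exponents $1+2/d$ and $1+1/d$ of \citet{HO}. So for a given integrand and most $n$, a shifted lattice on Peano's curve in a large base keeps their exponents in the rough cases. By Theorem~\ref{classical} it also comes close to the QMC rate when the integrand has bounded variation.

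\section{Discussion}\label{discussion}

We have shown that reducing a quadrature problem to one dimension along a continuous curve need not cost any power of $n$. On the accelerated Peano curve the standard one-dimensional sequences have the discrepancy exponent $1$, which cannot be improved, in every dimension. Grid rates can be forced by two choices in the design. One is sampling in the base of the curve (Theorem~\ref{converse}), and the other is randomizing each stratum independently (Theorem~\ref{variance}). Both can be avoided.

The results are asymptotic. The subspace theorem gives no computable value for the constants in Theorems~\ref{main} and~\ref{zcurve}. The constants in Theorem~\ref{classical} are effective, but as we have bounded them they grow quickly with $d$. We have made no numerical study, and we do not claim that these points compete with digital nets at practical sample sizes. Nor do the theorems give a rate for the algorithm of \citet{GC}, whose particles do not lie along the curve in an arithmetic pattern.

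Two questions remain open. The first is whether Theorem~\ref{main} holds for some curve of H\"older order exactly $1/d$. Theorem~\ref{classical} approaches this, but only for almost all $n$ and with a base that depends on $\epsilon$. The second is the discrepancy of a specific nonresonant sequence, such as the van der Corput sequence in base $3$, on Hilbert's curve. Our method would need a form of Lemma~\ref{dioph} with about $\log n$ terms, which the subspace theorem does not supply.

\end{document}
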